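# Pairwise Attribution and Trimming: Resilient Least-Squares Federated Learning With Minimax-Optimal Dependence on Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Resilient federated learning (FL) is expected to become more accurate as the local data distributions become more alike. We determine the rate for the squared loss with bounded labels. Suppose that at most a fraction $\alpha<1/2$ of the agents is adversarial, and let $\rho\in[0,1]$ be the maximal correlation between a sample and the identity of the regular agent holding it. We give a shared memory protocol, pairwise attribution and trimming (PAT), whose loss on the regular agents exceeds that of the best model in a given class by $O(\alpha\rho^2)+\varepsilon$. The constant depends only on $1-2\alpha$. PAT does not need to know $\rho$. It uses polynomially many local averages and calls to a least-squares routine for the class, and it returns a predictor that may lie outside the class. For linear models, its sample and arithmetic costs are polynomial under arbitrary input distributions. A lower bound of $\alpha\rho^2/4$ shows that the rate is minimax optimal when $\alpha$ is bounded away from $1/2$. In contrast, at every positive level of $\rho$, algorithms that return a linear model have only a trivial worst-case guarantee. With a preliminary vote, the excess loss drops to $\varepsilon$ if the class contains a common regression function and more than $\alpha n$ of the regular agents cover each input, where $n$ is the total number of agents.**

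***Index Terms*—Adversarial attacks, data heterogeneity, maximal correlation, multiagent systems, resilient federated learning (FL).**

## I. Introduction

In federated learning (FL), $n$ agents train a common predictor while keeping their samples in local memory. If up to $F$ of them poison their data or messages, plain averaging is unsafe. It is usually replaced by a rule such as the trimmed average [2] or Krum [3]. With heterogeneous data, these rules face a basic ambiguity, because an unusual message may come from a regular agent with unusual data.

Kaheni *et al.* [1] address this ambiguity with the selective trimmed average (SETA), which needs no trusted server. Their theorem places the limit of SETA in the smallest hypercube containing the minimizers of all coalitions of $n-2F$ regular agents. They observe that this hypercube should shrink as the data become identically distributed [1, Remark 4]. This raises a quantitative question. Which property of the data determines the loss that adversaries can inflict, and can an efficient algorithm keep the loss at that level?

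Existing answers mostly use the geometry of a parameterization. Redundancy conditions bound the distances between coalition minimizers [4], [5], and the general algorithm in [5] enumerates the coalitions. Other analyses bound the dissimilarity of local gradients [6]–[9]. Under $(G,B)$-dissimilarity and $\mu$-strong convexity, the error is at least of order $FG^2/[\mu(n-(2+B^2)F)]$, and no guarantee exists once $F/n\ge1/(2+B^2)$ [7]. Even in linear regression, a rare input with high leverage can make these constants arbitrarily large. Statistical analyses avoid such constants when the regular agents share one distribution [10]. Another line of work gives different agents different models [11], [12].

This article answers the question for the squared loss and a single shared predictor. Heterogeneity is measured by the squared maximal correlation $\rho^2$ [13], which is the largest fraction of the variance of any statistic that lies between agents. With $\alpha=F/n$ bounded away from $1/2$, the minimax excess loss has order $\alpha\rho^2$.

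The proposed algorithm, pairwise attribution and trimming (PAT), differs from SETA in three ways.

1. It combines predictions with input-dependent weights. Theorem 3 shows that combining parameters cannot give the same guarantee.
2. It learns to attribute samples to agents, and trims agents whose data are too easy to recognize.
3. Its guarantee concerns the loss. Coalitions of $n-2F$ agents enter through the spread of their distributions.

PAT builds on several known ideas. Source probabilities are used to combine predictors in [14]. Our attribution rule is fitted by the boosting argument of outcome indistinguishability [15], [16]. The trimming step follows robust filtering [17], particularly its semidefinite versions for untrusted batches [18], [19]. Stability under deletions is the resilience principle of [20], and nonlinear outputs are known to be necessary in distribution-free regression [21]. The step added here is a certificate computed from the attribution rule. A small value bounds the excess loss against the entire model class, even if that class is unbounded. A large value identifies weight that is mostly adversarial.

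For the squared loss with bounded labels and $F<n/2$, our contributions are the following.

1. Given accurate local averages and a least-squares routine, PAT has excess loss $O(\alpha\rho^2/(1-2\alpha)^9)+\varepsilon$ without knowing $\rho$ (Theorem 1). For linear models, its cost is polynomial with no moment or conditioning assumption (Corollary 1).
2. A preliminary vote preserves this bound and gives excess loss $\varepsilon$ under a pointwise redundancy condition (Theorem 2).
3. We prove the minimax lower bound $\alpha\rho^2/4$, together with an impossibility result for algorithms that return a linear model (Theorem 3).

Section II defines the heterogeneity measures, and Section III describes the learning problem. Section IV presents PAT, which is analyzed in Section V. Section VI gives lower bounds and examples, and Section VII concludes.

### A. Notation

Norms are Euclidean, $[t]_+=\max\{t,0\}$, and $\mathbf 1$ denotes an indicator. Table I lists the recurring symbols.

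**TABLE I. Main notation**

| Symbol | Meaning |
|---|---|
| $\mathcal V$, $\mathcal V_r$ | All $n$ agents, and the $n_r\ge n-F$ regular agents |
| $\alpha$, $g$ | $F/n$ and $1-2\alpha$, where $1\le F<n/2$ |
| $P_i$, $E_i$ | Distribution of the samples $z=(x,y)$ of agent $i$, and its expectation |
| $\bar P$, $\bar E$ | Averages of $P_i$ and $E_i$ over $\mathcal V_r$ |
| $\mathcal Y$, $K$ | Label set and its size |
| $\mathcal C$ | Model class |
| $\rho$, $R$, $\Delta$ | Maximal correlation, coalition radius, and dispersion |

## II. Preliminaries

### A. Heterogeneity Measures

Draw an agent $I$ uniformly from $\mathcal V_r$, and then draw $z$ from $P_I$. For a coalition $S$, let $P_S$ be the average of its distributions.

*Definition 1:* The maximal correlation $\rho$ and the coalition radius $R$ are given by

$$
\rho^2=\sup_\varphi\frac{\operatorname{Var}(E_I\varphi)}{\operatorname{Var}(\varphi(z))},
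\qquad
R^2=\max_{S\subseteq\mathcal V_r,\ |S|\ge n-2F}\bar E\Big(\frac{dP_S}{d\bar P}-1\Big)^2 .
$$

The supremum ranges over scalar statistics of finite positive variance, and is zero if there are none.

Always $\rho\le1$, and both quantities vanish when the regular distributions coincide. Our analysis uses a third quantity, which each of them controls.

*Definition 2:* A *profile* is a family of Euclidean vectors $v=(v_i)_{i\in\mathcal V_r}$ such that $\|v_i\|\le1$ and $n_r^{-1}\sum_i\|v_i\|^2\le\alpha$. The *dispersion* is the supremum over profiles

$$
\Delta=\sup_v Q(v),\qquad Q(v)=\mathbb E\big\|\mathbb E[v_I\mid z]-\mathbb Ev_I\big\|^2 .
$$

For every profile $v$ and square-integrable vector statistic $\varphi$, conditioning on $z$ and applying Cauchy–Schwarz gives

$$
\frac1{n_r}\sum_{i\in\mathcal V_r}\langle v_i,E_i\varphi-\bar E\varphi\rangle
=\mathbb E\langle v_I-\mathbb Ev_I,\varphi(z)\rangle
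\le\sqrt{\Delta\,\bar E\|\varphi\|^2}. \tag{1}
$$

### B. Ancillary Lemmas

*Lemma 1:* $\Delta\le\min\{\alpha\rho^2,\ 2\pi R^2/\alpha\}$.

*Proof:* Fix a profile $v$ and put $\varphi=\mathbb E[v_I\mid z]-\mathbb Ev_I$. Applying the definition of $\rho$ to each coordinate of $\varphi$ gives

$$
Q(v)=\mathbb E\langle v_I,E_I\varphi\rangle\le\sqrt\alpha\,\rho\sqrt{Q(v)},
$$

which proves the first bound.

For the second, we use Nesterov's rounding [22]. Write $Q(v)=\sum_{ij}M_{ij}\langle v_i,v_j\rangle$, where $M\succeq0$ is the covariance matrix of the posterior probabilities of $I$. Let $b_i=\|v_i\|\operatorname{sign}\langle v_i,\omega\rangle$, with $\omega$ standard Gaussian. If $X_{ij}$ is the cosine of the angle between nonzero vectors $v_i$ and $v_j$, then

$$
\mathbb Eb_ib_j=\tfrac2\pi\|v_i\|\|v_j\|\arcsin X_{ij}.
$$

The matrix $[\arcsin X_{ij}-X_{ij}]$ is positive semidefinite, by the power series of $\arcsin$ and the Schur product theorem. Hence $\mathbb EQ(b)\ge\frac2\pi Q(v)$.

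If $A\subseteq\mathcal V_r$ has at most $F$ elements and $S=\mathcal V_r\setminus A$, Bayes' rule gives

$$
Q(\mathbf 1_A)=Q(\mathbf 1_S)=(|S|/n_r)^2\,\bar E(dP_S/d\bar P-1)^2\le R^2 .
$$

The vectors $\sqrt\alpha[b]_+$ and $\sqrt\alpha[-b]_+$ have entries in $[0,1]$ that sum to at most $\alpha n_r\le F$. Each is therefore a convex combination of such indicators. Since $\sqrt Q$ is a seminorm, $Q(b)\le4R^2/\alpha$. ∎

*Lemma 2:* Let the weights $w_i\in[0,1]$, $i\in\mathcal V_r$, have sum $W_r\ge gn/2$, with $n_r-W_r\le2F$. Put $E_w=\sum_{i\in\mathcal V_r}w_iE_i/W_r$. Every square-integrable scalar $\varphi$ satisfies

$$
|E_w\varphi-\bar E\varphi|\le\frac2g\sqrt{\Delta\,\bar E\varphi^2}. \tag{2}
$$

*Proof:* The numbers $b_i=n_rw_i/W_r-1$ have mean zero and absolute value at most $2/g$. Their mean square is at most $n_r/W_r-1\le4\alpha/g$. Thus $\pm gb/2$ are profiles, and (1) applies. ∎

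*Lemma 3:* Given vectors $m_1,\dots,m_n$, let $c$ be one of them that minimizes $\sum_j\|m_j-c\|$. For every vector $\bar m$,

$$
\|c-\bar m\|\le5s/g,\qquad\text{where } s=n_r^{-1}\sum_{i\in\mathcal V_r}\|m_i-\bar m\|.
$$

*Proof:* Choose a regular $k$ with $\|m_k-\bar m\|\le s$, and set $r=\|c-m_k\|$. We have $\|m_j-c\|\ge r-\|m_j-m_k\|$ for regular $j$, and $\|m_j-c\|\ge\|m_j-m_k\|-r$ for the others. The minimality of $c$ gives

$$
gn\,r\le2\sum_{j\in\mathcal V_r}\|m_j-m_k\|\le4ns .
$$

The triangle inequality completes the proof. ∎

## III. Federated Learning Problem Without Adversaries

Inputs belong to an arbitrary measurable space. Labels belong to a set $\mathcal Y$ of $K$ points in the unit ball of $\mathbb R^d$, with diameter at most one. Given a class $\mathcal C$ of $\mathbb R^d$-valued models, define

$$
f(h)=\bar E\|h(x)-y\|^2,\qquad \operatorname{gap}(h)=f(h)-\inf_{h^*\in\mathcal C}f(h^*). \tag{3}
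$$

The class may be nonconvex or unbounded. The output $h$ need not belong to it.

*Remark 1:* Classification is covered by one-hot labels divided by $\sqrt2$. A real label $y\in[0,1]$ can be replaced by a Bernoulli variable with mean $y$. This preserves the gap and, by Jensen's inequality, does not increase $\Delta$.

The agents access their data through two operations, with accuracy $\tau$ and range $L$.

*Assumption 1:*

1. A regular agent $i$ can estimate $E_i\varphi$ within $\tau$ for a given statistic $\varphi$ with values in $[-1,1]$. Its entrywise estimates of positive semidefinite matrix statistics are positive semidefinite, as sample means are.
2. Two regular agents $i,j$, possibly equal, can solve least-squares problems. Given targets $t_i(z),t_j(z)$ of norm at most $L+1$, they compute a model $\hat h$ for which
$$
\tfrac12E_i\|\hat h-t_i\|^2+\tfrac12E_j\|\hat h-t_j\|^2
$$
exceeds its infimum over $\mathcal C$ by at most $\tau$.

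Neither operation has to tolerate attacks. We project the values of every returned model onto the ball of radius $L+1$, which cannot increase its loss. Corollary 1 implements both operations from finitely many samples for linear models.

## IV. Resilient Federated Learning Problem and Algorithm Design

We use the synchronous shared memory of [1]. Each agent writes to its own area, and all agents read the same contents. Adversaries may collude, know all the distributions, read the shared memory, and write arbitrary messages. This covers data poisoning and model poisoning. Missing or malformed messages are replaced by zero. The regular agents know $F$ and must agree on a predictor with a small gap.

### A. Pairwise Attribution and Trimming Algorithm

For a desired accuracy $\varepsilon\in(0,1]$, set

$$
\gamma=\frac{g^6\varepsilon}{2000},\quad L=\frac{n^2}{\gamma},\quad
\delta=\frac1{8L^2},\quad T=\Big\lceil\frac{8\ln(nK)}{\delta^2}\Big\rceil,\quad \tau\le\frac\delta8. \tag{4}
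$$

PAT proceeds in stages. During a stage, each agent has a fixed weight $w_i\in[0,1]$. Write $W=\sum_{i\in\mathcal V}w_i$ and $\lambda_i=w_i/W$.

The agents maintain an *attribution rule* $q$. For each input $x$, it is a positive probability vector $(q_{i,y}(x))$ on $\mathcal V\times\mathcal Y$, representing a guess of the owner and the label. Suppressing the argument $x$, define

$$
q_y=\sum_iq_{i,y},\quad p_i(y)=\frac{q_{i,y}}{q_y},\quad
h=\sum_yq_y\,y,\quad d_j(y)=\sum_{y'}q_{j,y'}(y-y'), \tag{5}
$$

$$
G(y)=\tfrac12\,p(y)p(y)^\top+\tfrac12\sum_{y'}q_{y'}\,p(y')p(y')^\top . \tag{6}
$$

Here $h$ is the current predictor, and $G$ is a positive semidefinite $n\times n$ matrix. Note that $\|h\|$, $\|y-h\|$, and $\|d_j\|$ are at most one.

A *probe* is a function $\phi(x,i,y)\in[-1,1]$ satisfying

$$
\sum_{i,y}q_{i,y}(x)\phi(x,i,y)=0\quad\text{for every }x. \tag{7}
$$

The *score* $s_i(\phi)$ is the value reported by agent $i$ for $E_i\phi(x,i,y)$. PAT uses two families of probes.

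**Moment probes.** Agent $i$ publishes an estimate $\hat\mu_i$ of $E_ip$ and an estimate $\hat G_i$ of $E_iG$. Their entries must lie in $[0,1]$, and $\hat G_i$ must be symmetric positive semidefinite. For all $j,k$, the probes and their scores are

$$
\phi=\pm\big(\mathbf 1_{i=j}\,p_k(y)-G_{jk}(y)\big),\qquad
s_i=\pm\big(\mathbf 1_{i=j}\,\hat\mu_{ik}-(\hat G_i)_{jk}\big). \tag{8}
$$

Both terms of $\phi$ have $q$-mean $\sum_yq_yp_j(y)p_k(y)$, so (7) holds.

**Pair probes.** Each pair $j\le k$ runs the least-squares routine with targets

$$
t_j=h+L\lambda_jd_k,\qquad t_k=h+L\lambda_kd_j. \tag{9}
$$

Agent $j$ publishes the result $\hat h_{jk}$. The corresponding probe is

$$
\phi=\frac1{4L}\big\langle\mathbf 1_{i=j}\,d_k(y)+\mathbf 1_{i=k}\,d_j(y),\ \hat h_{jk}-h\big\rangle. \tag{10}
$$

Agents $j$ and $k$ report their scores, and all other scores are zero. The probe lies in $[-1,1]$ because $\|\hat h_{jk}-h\|\le2L$. It satisfies (7) for any published model, since

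$$
\sum_{y,y'}(q_{j,y}q_{k,y'}+q_{k,y}q_{j,y'})(y-y')=0 .
$$

When no probe has a large weighted score, the agents form $\hat G=\sum_i\lambda_i\hat G_i$ and consider

$$
\max_{v_1,\dots,v_n\in\mathbb R^n}\sum_{j,k}\hat G_{jk}\langle v_j,v_k\rangle
\quad\text{s.t.}\quad
\|v_j\|\le1,\quad\sum_j\lambda_jv_j=0,\quad\sum_j\lambda_j\|v_j\|^2\le2\alpha. \tag{11}
$$

This is a semidefinite program in the Gram matrix of the vectors. Its value measures how well $q$ distinguishes a small group of agents from the others.

**Algorithm 1: PAT Protocol**

Initialize $w_i=1$ for all $i$. While $n-W\le(1+g)F$, execute a stage consisting of the following phases.

*Phase 1: Attribution.*

1. Set $q_{i,y}\equiv1/(nK)$.
2. Form the probes (8) and (10) for the current $q$, and collect their scores.
3. If $\sum_i\lambda_is_i(\phi)\le\delta$ for every probe, call the stage *certified* and go to Phase 2.
4. Otherwise, select a violating probe and update $q_{i,y}\leftarrow q_{i,y}\big(1+\tfrac\delta4\phi(x,i,y)\big)$. If fewer than $T$ updates have been made, return to step 2.
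5. Among agents of positive weight, find one with the largest total score on the $T$ selected probes. Set its weight to zero and end the stage.

*Phase 2: Certification.* Find a feasible point $v$ of (11) whose value $J$ is within $\gamma$ of the optimum. Store $(h,J)$.

*Phase 3: Trimming.* Compute $m_i=\sum_k\hat\mu_{ik}v_k$ for all $i$, and choose $c$ as in Lemma 3. Set

$$
a_i=[\langle v_i,m_i-c\rangle]_+,\qquad a_{\max}=\max_{i:w_i>0}a_i .
$$

If $a_{\max}=0$, leave the loop. Otherwise, update $w_i\leftarrow w_i(1-a_i/a_{\max})$ for all $i$.

*Output:* A stored predictor with the smallest $J$.

All choices follow a common deterministic rule. The function $q$ is stored as its list of updates, so it can be evaluated at new inputs.

## V. Mathematical Analysis

Throughout this section, Assumption 1 holds with the parameters (4). Let $\beta=\sum_{i\notin\mathcal V_r}\lambda_i$. In each stage, the loop condition implies $W\ge n/2$, and

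$$
\lambda_i\le2/n,\qquad\beta\le2\alpha,\qquad W_r\ge gn/2,\qquad n_r-W_r\le2F. \tag{12}
$$

Thus $1-\beta\ge g$, and Lemma 2 applies with $\sum_{i\in\mathcal V_r}\lambda_iE_i=(1-\beta)E_w$.

### A. Agreement and Termination

*Lemma 4:* The regular agents compute the same weights and predictors. There are at most $2F$ stages, and step 5 removes only adversaries.

*Proof:* Every update is a deterministic function of the shared memory, which gives agreement. Each stage sets a positive weight to zero or ends the loop. Since $(1+g)F<2F$, at most $2F$ stages begin.

By (7), each update leaves $q$ a positive probability vector. Suppose that a stage selects $T$ probes $\phi_1,\dots,\phi_T$. For a regular agent $i$, the inequality $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$ shows that the final rule satisfies

$$
0\ge E_i\ln q_{i,y}(x)\ge-\ln(nK)+\frac\delta4\sum_{t=1}^TE_i\phi_t(x,i,y)-\frac{T\delta^2}{16}.
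$$

Hence $\sum_tE_i\phi_t\le3T\delta/4$. Each regular score has error at most $2\tau\le\delta/4$, so the total score of $i$ is at most $T\delta$. The $\lambda$-weighted average of all total scores exceeds $T\delta$. The agent selected in step 5 is therefore adversarial. ∎

### B. Resiliency Analysis

We first record two consequences of the moment reports. Let $v_1,\dots,v_n$ have norm at most one, and put $\psi_v(x,y)=\sum_kp_k(y)v_k$. Every reported matrix is positive semidefinite, and regular reports have entrywise error at most $\tau\le\gamma/n^2$. Discarding the nonnegative adversarial terms and using (6) gives

$$
\sum_{i\in\mathcal V_r}\lambda_iE_i\Big[\|\psi_v(x,y)\|^2+\sum_{y'}q_{y'}\|\psi_v(x,y')\|^2\Big]
\le2\sum_{j,k}\hat G_{jk}\langle v_j,v_k\rangle+2\gamma. \tag{13}
$$

In a certified stage, (8) also gives

$$
|\lambda_j\hat\mu_{jk}-\hat G_{jk}|\le\delta\le\gamma/n^2\quad\text{for all }j,k. \tag{14}
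$$

Neither statement requires the adversarial reports to come from actual distributions.

*Lemma 5:* Every stored pair $(h,J)$ satisfies

$$
\operatorname{gap}(h)\le(8J+8\Delta+22\gamma)/g^4 .
$$

*Proof:* Fix $h^*\in\mathcal C$ with finite loss. Put $u=h^*-h$ and $U^2=\bar E\|u\|^2$. Then

$$
f(h)-f(h^*)=2\bar E\langle y-h,u\rangle-U^2. \tag{15}
$$

This is at most $2U-U^2$, so we may assume $U\le2$.

For regular agents $j,k$, define

$$
B_{jk}(u)=\lambda_jE_j\langle d_k,u\rangle+\lambda_kE_k\langle d_j,u\rangle,
\qquad N_{jk}(u)=\tfrac12(E_j+E_k)\|u\|^2 .
$$

Up to a constant, the loss of $h+u$ for the targets (9) is $N_{jk}(u)-LB_{jk}(u)$. Let $\hat u=\hat h_{jk}-h$. Since the pair probe passed, $B_{jk}(\hat u)\le4L(\delta+\tau)\le1/L$. Assumption 1 now yields

$$
B_{jk}(u)\le B_{jk}(\hat u)+\frac{N_{jk}(u)+\tau}{L}\le\frac{N_{jk}(u)+2}{L}.
$$

Summing over ordered pairs of regular agents and dividing by two gives

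$$
\sum_{i\in\mathcal V_r}\lambda_iE_i\Big\langle\sum_{j\in\mathcal V_r}d_j,\ u\Big\rangle
\le\frac{n^2(U^2+2)}{2L}\le3\gamma. \tag{16}
$$

Consider the scalars $v_j^\circ=\mathbf 1_{j\notin\mathcal V_r}-\beta$. They are feasible for (11), because their weighted mean is zero and their weighted mean square is $\beta(1-\beta)\le2\alpha$. By (5),

$$
\sum_{j\in\mathcal V_r}d_j(y)=(1-\beta)(y-h)-e,\qquad
e=\sum_{y'}q_{y'}\,\psi_{v^\circ}(x,y')\,(y-y'). \tag{17}
$$

Jensen's inequality gives $\|e\|^2\le\sum_{y'}q_{y'}\psi_{v^\circ}(x,y')^2$. The optimum of (11) is at most $J+\gamma$. Thus (13) and (12) imply, respectively,

$$
\sum_{i\in\mathcal V_r}\lambda_iE_i\|e\|^2\le2(J+2\gamma),\qquad
\sum_{i\in\mathcal V_r}\lambda_iE_i\|u\|^2\le2U^2 .
$$

Substituting (17) into (16) and applying Cauchy–Schwarz, we obtain

$$
(1-\beta)^2E_w\langle y-h,u\rangle\le2U\sqrt{J+2\gamma}+3\gamma .
$$

Next apply (2) to $\langle y-h,u\rangle$, whose second moment is at most $U^2$. This gives

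$$
\bar E\langle y-h,u\rangle\le AU+\frac{3\gamma}{g^2},\qquad
A=\frac{2\sqrt{J+2\gamma}}{g^2}+\frac{2\sqrt\Delta}{g}.
$$

Since $2AU-U^2\le A^2$, expression (15) is at most

$$
\frac{8(J+2\gamma)}{g^4}+\frac{8\Delta}{g^2}+\frac{6\gamma}{g^2}.
$$

Taking the supremum over $h^*$ proves the lemma. ∎

The next lemma handles a large certificate. Its threshold is used only in the analysis:

$$
J_*=2500\Delta/g^5+200\gamma/g^2 .
$$

*Lemma 6:* If a certified stage has $J>J_*$, then $a_{\max}>0$, and regular agents account for at most a fraction $g/2$ of the weight removed in Phase 3.

*Proof:* The weight removed from agent $i$ is proportional to $\lambda_ia_i$. By $\sum_i\lambda_iv_i=0$ and (14),

$$
\sum_{i\in\mathcal V}\lambda_ia_i\ge\sum_{i\in\mathcal V}\lambda_i\langle v_i,m_i\rangle\ge J-\gamma>0. \tag{18}
$$

It remains to bound the regular part of this sum.

Write $\psi=\psi_v$, $\bar m=\bar E\psi$, and $\sigma^2=\bar E\|\psi\|^2$. By (13), $E_w\|\psi\|^2\le2(J+\gamma)/g$. Since $\|\psi\|\le1$, Lemma 2 applied to $\|\psi\|^2$ gives

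$$
\sigma^2\le\frac{2(J+\gamma)}g+\frac{2\sigma\sqrt\Delta}g
\le\frac{2(J+\gamma)}g+\frac{\sigma^2}2+\frac{2\Delta}{g^2}.
$$

We have $\gamma<g^2J/200$ and $\Delta<g^5J/2500$. Therefore

$$
\sigma\le2.1\sqrt{J/g}. \tag{19}
$$

For regular $i$, $\|m_i-E_i\psi\|\le n\tau\le\gamma$. Apply (1) to the profile whose $i$th vector has length $\sqrt\alpha$ and points along $E_i\psi-\bar m$. It follows that the regular average of $\|m_i-\bar m\|$ is at most $\sigma\sqrt{\Delta/\alpha}+\gamma$. By Lemma 3,

$$
\|c-\bar m\|\le\frac5g\big(\sigma\sqrt{\Delta/\alpha}+\gamma\big). \tag{20}
$$

Now set $v_i'=(n_r\lambda_i/2)v_i$ when $\langle v_i,E_i\psi-\bar m\rangle>0$, and $v_i'=0$ otherwise. By (11) and (12), this is a profile. Thus (1) gives

$$
\sum_{i\in\mathcal V_r}\lambda_i[\langle v_i,E_i\psi-\bar m\rangle]_+\le2\sigma\sqrt\Delta. \tag{21}
$$

Finally, $\sum_i\lambda_i\|v_i\|\le\sqrt{2\alpha}$. Combining (19)–(21), we find

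$$
\begin{aligned}
\sum_{i\in\mathcal V_r}\lambda_ia_i
&\le2\sigma\sqrt\Delta+\gamma+\sqrt{2\alpha}\,\|c-\bar m\|\\
&\le\frac{10\sigma\sqrt\Delta+6\gamma}{g}
\le0.45\,gJ\le\frac g2(J-\gamma).
\end{aligned}
$$

Comparison with (18) proves the claim. ∎

These lemmas give the main result.

***Theorem 1:*** *Consider problem (3) with at most $F<n/2$ adversaries, and let Assumption 1 hold with the parameters (4). Under every attack, the regular agents running PAT output the same predictor $h$, and*

$$
\operatorname{gap}(h)\le\frac{21000}{g^9}\,\Delta+\varepsilon
\le\frac{21000}{g^9}\min\Big\{\alpha\rho^2,\ \frac{2\pi R^2}{\alpha}\Big\}+\varepsilon. \tag{22}
$$

*PAT collects scores at most $2FT$ times, solves at most $FTn(n+1)$ least-squares problems, and solves at most $2F$ semidefinite programs of order $n$. It uses no knowledge of $\Delta$, $\rho$, or $R$.*

*Proof:* Suppose that no certified stage has $J\le J_*$. By Lemmas 4 and 6, the exit $a_{\max}=0$ is never taken, and at least a fraction $1-g/2$ of all removed weight is adversarial. The adversaries initially have weight at most $F$. Hence, after every stage,

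$$
n-W\le\frac F{1-g/2}\le(1+g)F .
$$

The loop would never end, contradicting Lemma 4. The output therefore has $J\le J_*$. By Lemma 5, its gap is at most $20008\Delta/g^9+1622\gamma/g^6$. The choice of $\gamma$ and Lemma 1 give (22). The counts follow from Lemma 4. ∎

*Corollary 1:* Let $\mathcal C$ contain all linear maps from $\mathbb R^m$ to $\mathbb R^d$, and nothing else. Let the input distributions be arbitrary. Suppose that the regular agents hold independent samples and that unused samples are hidden from the adversaries. Then PAT can be implemented so that (22) holds with probability at least $1-\delta_0$. Besides the programs (11), it needs a number of samples and real arithmetic operations polynomial in $n,K,m,d,1/g,1/\varepsilon$, and $\ln(1/\delta_0)$.

*Proof:* Use fresh samples for each operation. Hoeffding's inequality provides the first part of Assumption 1.

For the second, the two agents draw equally large batches and exchange the sums of $xx^\top$ and $tx^\top$, where $t$ is the target. They solve the empirical least-squares problem and clip each output coordinate to $[-L-1,L+1]$. Clipping does not increase the empirical loss. Each coordinate belongs to a bounded class of pseudodimension at most $m$. Uniform convergence [23] therefore makes the empirical and expected losses of all clipped linear maps agree within $1/8$. For failure probability $\delta_1$, a batch size polynomial in $L,m,d$, and $\ln(1/\delta_1)$ suffices.

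Fix a linear map whose expected loss is within $1/8$ of the infimum and no larger than that of the zero map. Its expected loss is at most $(L+1)^2$. By Markov's inequality, its empirical loss exceeds its expected loss by at most $1/8$ with probability at least $1/(8(L+1)^2+1)$. Repeat with $O(L^2\ln(1/\delta_1))$ batches, and retain the clipped solution with the smallest empirical loss. If all the uniform convergence events hold and one batch has this property, its excess loss is at most $3/8$.

Replacing $1/8$ by $\tau/3$ throughout gives accuracy $\tau$ at polynomial cost. Take $\tau=\delta/8$, and apply a union bound over all batches and operations. ∎

### C. Optimality Under Redundancy

The dispersion can be positive even when the regular agents agree on the best prediction. The following condition plays the role that $2F$-redundancy has in [1] and [4].

*Definition 3:* Let $\pi_i$ be the input density of agent $i$ with respect to a common measure. The data are *pointwise redundant* with ratio $\kappa\in(0,1]$ if the following hold.

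1. Some $h^*\in\mathcal C$ satisfies $E_i[y\mid x]=h^*(x)$ for every regular $i$.
2. For each regular $i$ and $P_i$-almost every $x$, at least $F+1$ regular agents $j$ satisfy $\pi_j(x)\ge\kappa\pi_i(x)$. We say that these agents *cover* $x$.

***Theorem 2:*** *In the setting of Theorem 1, fix $\kappa\in(0,1]$ and suppose that $\tau\le\kappa\delta^3/(648n^2)$. There is a preliminary phase, using $O(n^2)$ operations from Assumption 1, such that the combined protocol always satisfies (22). On pointwise redundant data with ratio $\kappa$, its gap is at most $\varepsilon$.*

*Proof:* Put $r=\delta/9$ and $\zeta=2\tau/r^2$, so that $4n^2\zeta/\kappa\le\delta$.

Each pair fits and publishes a model $h_{ij}=h_{ji}$ for its original labels. Agent $j$ announces that it *trusts* $i$ if its estimate of $P_j(\|h_{ij}-h_{jj}\|>2r)$ is at most $2\zeta+\tau$. At an input $x$, agent $j$ casts the vote $h_{jj}(x)$ if $\|h_{ij}(x)-h_{jj}(x)\|\le2r$ for all trusted $i$. Otherwise it abstains.

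Let $h^0(x)$ be the first vote lying within $6r$ of at least $F+1$ votes, projected onto $\operatorname{conv}\mathcal Y$. If there is none, use a fixed label. All agents can evaluate $h^0$ from the published information.

Each agent $i$ then fits the target $h^0+L(y-h^0)$, obtaining $h^0+\hat u_i$. It accepts if its estimate of $E_i\langle y-h^0,\hat u_i\rangle$ is at most $1/L$. This estimate has error at most $2L\tau\le1/(2L)$. If at least $n-F$ agents accept, the output is $h^0$. Otherwise the agents run PAT.

Suppose that $h^0$ is output, and let $S$ be the set of accepting regular agents. For a comparator in $\mathcal C$, write it as $h^0+u$ and assume $U\le2$, as in Lemma 5. Assumption 1 gives

$$
2L\,E_i\langle y-h^0,u\rangle\le E_i\|u\|^2+5\qquad(i\in S).
$$

The weights $w=\mathbf 1_S$ satisfy Lemma 2, and $E_w\|u\|^2\le4/g$. Equations (2) and (15) yield $\operatorname{gap}(h^0)\le4\Delta/g^2+9/(gL)$. This implies (22).

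Now assume pointwise redundancy. For regular $i,j$, Assumption 1 gives $E_i\|h_{ij}-h^*\|^2\le2\tau$. Hence $P_i(\|h_{ij}-h^*\|>r)\le\zeta$, and all regular agents trust one another. Moreover, a regular $j$ abstains with $P_j$-probability at most $n(2\zeta+2\tau)\le3n\zeta$.

Draw $x$ from a regular $P_i$. Except with probability $n\zeta$, all models $h_{ij}$ with regular $j$ are within $r$ of $h^*(x)$. Every regular vote is then within $3r$ of $h^*(x)$. The probability that some covering agent abstains is at most $3n^2\zeta/\kappa$.

Outside these two events, there are $F+1$ regular votes within $6r$ of one another. Any selected vote is within $6r$ of a regular vote, so $\|h^0(x)-h^*(x)\|\le9r$. Consequently,

$$
E_i\|h^0-h^*\|\le9r+4n^2\zeta/\kappa\le2\delta .
$$

It follows that $E_i\langle y-h^0,\hat u_i\rangle=E_i\langle h^*-h^0,\hat u_i\rangle\le4L\delta=1/(2L)$. All regular agents accept, and $\operatorname{gap}(h^0)=\bar E\|h^0-h^*\|^2\le2\delta\le\varepsilon$. ∎

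## VI. Lower Bounds and Case Studies

### A. Lower Bounds

***Theorem 3:*** *Let $\mathcal C=\{x\mapsto\theta x:\theta\in\mathbb R\}$, $\mathcal Y=\{0,1\}$, and $1\le F<n/2$. The following hold for every algorithm, even with randomization, unlimited samples and computation, and data poisoning only.*

1. *For each $t\in(0,1]$, some instance with $\rho^2\le t$, and hence $\Delta\le\alpha t$, has expected gap at least $\alpha t/4$.*
2. *For each $s\in(0,\alpha]$, some instance with $R^2\le s$ has expected gap at least $s/8$.*
3. *If the algorithm always returns a member of $\mathcal C$, then for each $t\in(0,1]$, the supremum of its expected gap over instances with $\rho^2\le t$ is at least one. The zero model always has gap at most one.*

*Proof:* Choose disjoint groups $A_0,A_1$ of $F$ agents each. Agents in $A_\ell$ hold $(1,\ell)$ with probability $t$ and $(0,0)$ otherwise. All remaining agents hold $(0,0)$. Everyone follows the protocol, and exactly one of the two groups is adversarial. An agent outside the groups cannot distinguish the two cases.

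Put $b=F/(n-F)$. In both cases the optimal loss is zero. The two gaps are at least $bt\,h(1)^2$ and $bt(1-h(1))^2$, so one has expectation at least $bt/4\ge\alpha t/4$. The regular sample space has two points, which gives

$$
\rho^2=\frac{t^2b(1-b)}{bt(1-bt)}\le t .
$$

This proves statement 1.

In a regular coalition of at least $n-2F$ agents, the regular group has a share between zero and $\min\{1,F/(n-2F)\}\le2b$. Therefore $R^2\le bt/(1-bt)$. Choosing $bt=s/(1+s)$ proves statement 2.

For statement 3, let agents $1,\dots,n-1$ hold $(1,1)$. Agent $n$ holds $(M,0)$ with probability $t$ and $(1,1)$ otherwise. If everyone is regular, the same calculation gives $\rho^2\le t$. An expected gap of at most one then requires $(t/n)M^2\,\mathbb E\theta^2\le2$.

If agent $n$ is adversarial, the execution is unchanged and $\rho=0$. The expected gap is now

$$
\mathbb E(1-\theta)^2\ge1-\frac{2\sqrt{2n/t}}M .
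$$

Letting $M\to\infty$ completes the proof. ∎

Thus (22) is minimax optimal in $\Delta$ and in $\rho$, up to constants, whenever $\alpha$ is bounded away from $1/2$. It is also optimal in $R$ for fixed $\alpha$. For $t<1$, the first construction satisfies Definition 3 with $F$ in place of $F+1$, so the covering threshold in Theorem 2 is sharp.

### B. Case Studies

*Partly shared data:* Suppose that $P_i=(1-t)P+tP_i'$, with arbitrary $P_i'$. For any centered statistic $\varphi$,

$$
\operatorname{Var}(E_I\varphi)\le\frac{t^2}{n_r}\sum_{i\in\mathcal V_r}\int\varphi^2\,dP_i'\le t\,\bar E\varphi^2 .
$$

Hence $\rho^2\le t$. For $\alpha$ bounded away from $1/2$, Theorem 1 gives a gap of $O(\alpha t)+\varepsilon$, however large the leverage of the unshared inputs.

*Label skew:* Consider a balanced version of the partitions used in [1]. The class-conditional input distributions are shared. Each regular agent holds $k$ of the $K\ge2$ classes in equal proportions, and all $k$-subsets occur equally often. The posterior of the owner depends only on the label, so the variance formula for sampling without replacement gives

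$$
\rho^2=\frac{K-k}{k(K-1)}\le\frac1k .
$$

Under the same condition on $\alpha$, the gap is $O(\alpha/k)+\varepsilon$, even when most pairs of agents have disjoint supports. If labels are deterministic and representable in $\mathcal C$, and more than $F$ regular agents hold each class, Theorem 2 reduces the gap to $\varepsilon$.

## VII. Conclusion

For least-squares FL with bounded labels and an adversarial fraction $\alpha$ bounded away from $1/2$, the minimax cost of adversaries has order $\alpha\rho^2$. Given accurate local averages and a least-squares routine, PAT attains this rate without a trusted server or knowledge of the heterogeneity. For linear models, every algorithm attaining the rate must be allowed to leave the model class.

The constants and polynomial exponents in our analysis are large, and we make no claim of practical efficiency. Reducing them, finding the sharp behavior as $\alpha$ approaches $1/2$, and proving an analogous rate for the cross-entropy loss remain open.
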